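# One Late Timestamp Makes Cascade Inference Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perfect consistent tree explains a partially observed cascade by reaching each observed node at exactly its observed time. Such a tree is easy to find when every observed time equals the node's distance from the source. We ask whether the problem stays tractable when the observations are only slightly late. Let k be the number of observed nodes and Δ their total delay above distance. (a) If a single node is late by one step, deciding whether a tree exists is NP-complete, and finding a smallest or most likely tree is W[1]-hard in k. (b) If a single node is late by two steps, even existence is W[1]-hard in k. Both results hold for directed and for undirected graphs. (c) For every Δ, an optimal tree in an n-node graph can be found in time $2^{O(k(\Delta+1))}n^{k+2}\log n$. Thus, unless FPT = W[1], the optimization problems are fixed-parameter tractable in k only at delay zero. We leave open whether existence is fixed-parameter tractable at Δ = 1.

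## I. Introduction

Under the independent cascade model [2], a message spreads from its source along a tree, one edge per time step. Usually only a few nodes of this tree are observed. Zong, Wu, Singh and Yan [1] infer the rest by searching for a *perfect consistent tree*, in which the depth of each observed node equals its observed time.

They settle two extremes. With arbitrary times, existence is NP-complete, because a tree may have to contain a Hamiltonian path. When all times equal shortest-path distances, existence is polynomial. Between the extremes lie cascades that follow shortest paths with a few small exceptions.

**Example 1.** Consider the edges Ann→Bill, Ann→Jack, Jack→Bill, Bill→Mary and Bill→Tom, with source Ann. Mary is observed at time 2, which is on time. Tom is observed at time 3, which is one step late. Each observation can be explained alone. No tree explains both, since Bill would need depth 1 for Mary and depth 2 for Tom.

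A late node can therefore compete with punctual nodes for the same intermediaries. This suggests a question: *how much lateness can cascade inference tolerate?*

**Contributions.** We measure lateness by the total delay Δ, defined in Section II.

(a) We show that one step of delay at one node makes existence NP-complete and both optimization problems of [1] W[1]-hard in k (Section III). At Δ = 0 these optimization problems are fixed-parameter tractable, so the threshold is exact.

(b) We show that two steps of delay at one node make existence W[1]-hard (Section III). The construction also proves that packing three Steiner arborescences in an acyclic network is W[1]-hard in the number of receivers.

(c) We give an algorithm for optimal trees whose exponent of n is independent of the delay and of the depth of the cascade (Section IV). By (a), that exponent must grow with k unless FPT = W[1].

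**Related work.** Three lines of work are relevant.

*Cascade reconstruction.* Perfect trees were introduced in [1]. Xiao et al. [3] ask only that a tree respect the order of the timestamps. To our knowledge, perfect trees with several observed nodes have not been studied as a function of delay.

*Detours.* For k = 1, existence is the Exact Detour problem. Bezáková et al. [4] solve it in time $2^{O(\Delta)}n^{O(1)}$, and Akmal et al. [5] improve the base for undirected graphs. Our algorithm extends the idea of [4], cutting a solution between distance levels, to trees. It also uses color coding [6] and a token game in the style of [7, 8]. We do not improve the bounds for k = 1.

*Disjoint paths and Steiner trees.* Disjoint paths in acyclic digraphs is W[1]-hard in the number of paths [9]. The direct transfer to perfect trees gives each path its own delay, so Δ grows with k. We need hardness from just one tree and two paths. Suchý [10] proves W[1]-hardness of minimum Steiner networks with two roots, but those networks need not be disjoint. Our NP-hardness gadget follows the style of [11], and writing an equality as two inequalities is familiar from grid-tiling reductions [12].

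## II. Consistent Trees and Delay

**Observations.** Let G = (V, E, f) be a digraph on n nodes with edge probabilities $f(e)\in(0,1]$. An undirected graph has both orientations of each edge. A *partial observation* X consists of a source (s, 0) and points $(v_1,t_1),\dots,(v_k,t_k)$ on distinct other nodes. We assume that s reaches every node.

**Perfect trees.** A *perfect tree* is an out-tree of G rooted at s that contains each $v_i$ at depth $t_i$. If all probabilities are below 1, one exists exactly when X has positive probability under the independent cascade model. We consider three problems:

- PCT: decide whether a perfect tree exists.
- PCT_min: find one with the fewest edges.
- PCT_w: find one of minimum weight, where $w(e)=-\log f(e)$.

PCT_min is a special case of PCT_w. Removing unobserved leaves never hurts, so we assume that every leaf is observed.

**Delay.** The *level* of a node is $d(v)=\mathrm{dist}(s,v)$. The *delay* of point i is $\delta_i=t_i-d(v_i)$, and $\Delta=\sum_i\delta_i$. We assume $\delta_i\ge0$, since otherwise no tree exists.

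The delay of an edge (u, v) is $d(u)+1-d(v)\ge 0$. An edge is *forward* if its delay is 0 and *flat* if its delay is 1. Edge delays telescope, so along the tree path to $v_i$ they sum to $\delta_i$.

The case Δ = 0 follows from known results.

**Proposition 1.** *If Δ = 0, a perfect tree exists, and PCT_w is solvable in time $3^kn^{O(1)}$.*

Indeed, the perfect trees are then exactly the Steiner arborescences of the graph of forward edges. A breadth-first tree contains one, and the Dreyfus–Wagner recurrence [13] finds an optimal one.

## III. Cascades with One Late Node

A problem that is W[1]-hard in k has no $g(k)n^{O(1)}$-time algorithm unless FPT = W[1] [12]. Both theorems below hold for directed and for undirected graphs.

**Theorem 1.** *Suppose that one point has delay 1 and all others have delay 0. Then (a) PCT is NP-complete, and (b) PCT_min and PCT_w are W[1]-hard in k.*

**Theorem 2.** *Suppose that one point has delay 2 and all others have delay 0. Then PCT is W[1]-hard in k.*

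### A. From routings to perfect trees

A *routing instance* with ℓ ∈ {1, 2} pairs is an acyclic digraph D with a set K of *terminals*. Its sources are $r,a_1,\dots,a_\ell$, and it has designated sinks $b_1,\dots,b_\ell\notin K$. It comes with a topological order that starts with r. If ℓ = 2, then $a_1$ precedes $b_1$, and $a_2$ directly follows $b_1$.

A *routing* consists of paths $Q_j$ from $a_j$ to $b_j$, and an out-tree R rooted at r that contains K and has all its leaves in K. The paths and R must be pairwise node-disjoint.

**Lemma 1.** *From a routing instance one can build in polynomial time a graph G (directed or undirected, as desired), an observation X and an integer Λ with the following properties.*

*(a) X has |K| points of delay 0 and one point of delay ℓ.*

*(b) Perfect trees correspond one-to-one to routings.*

*(c) A perfect tree has fewer than (ρ+2)Λ edges if and only if r has at most ρ children in its routing.*

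*Construction.* Number the nodes of D as 0, 1, 2, … in topological order. Set h(r) = 0, and give node number i ≥ 1 the height h = Λ + 2i. If ℓ = 2, lower $h(a_2)$ to $h(b_1)$. Then proceed as follows.

1. Add a node $b_0$ with $h(b_0)=h(a_1)$, and edges from r to $b_0,a_1,\dots,a_\ell$.
2. Subdivide every edge (u, v) into $h(v)-h(u)\ge2$ edges, giving the new nodes consecutive heights.
3. Add the edges $(b_{j-1},a_j)$ for $1\le j\le\ell$.

Choose Λ to be the number of nodes that this construction produces when Λ is replaced by 0. The source is s = r. Observe each v ∈ K at time h(v), and observe $b_\ell$ at time $h(b_\ell)+\ell$.

*Proof.* Every node other than s has an in-neighbor one unit lower, and no edge changes the height by more than one. Hence d = h in both versions of G, which proves (a). The flat edges are exactly those of step 3.

Consider the path to $b_\ell$ in a perfect tree. In the undirected version it might take a downward step. That step has delay 2, so all other steps would be forward. One end of the step is a subdivision node, which has just one lower and one upper neighbor. If the step starts there, the path returns to the node it just left. If the step ends there, the next step does so. Both are impossible.

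The path therefore crosses all ℓ flat edges, in order of height. It crosses them from $b_{j-1}$ to $a_j$, because no forward edge leaves $b_{j-1}$. So it runs from s to $b_0$ and then follows paths $Q_1,\dots,Q_\ell$ of D. A node v of $Q_j$ has depth h(v) + j.

The paths to K use only forward edges, so each of their nodes v has depth h(v). They thus avoid every $Q_j$, including $a_j$, and together they form the tree R of a routing. Conversely, a routing together with the path to $b_0$ and the flat edges is a perfect tree. This proves (b).

Suppose r has c children in R. The perfect tree then contains c + 1 subdivided edges leaving s, and each of them was lengthened by Λ. Without this lengthening the tree has fewer than Λ edges. Its size thus lies in $[(c+1)\Lambda,(c+2)\Lambda)$, which proves (c). ∎

*Proof of Theorem 1(a).* Membership in NP is clear. Given a CNF formula with ν variables, create nodes $g_0,\dots,g_\nu$. For each of the two literals λ of variable i, create a node λ with edges $g_{i-1}\to\lambda\to g_i$ and $r\to\lambda$. For each clause, create a terminal with an edge from each of its literals.

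Take $(a_1,b_1)=(g_0,g_\nu)$. A path $Q_1$ contains exactly one literal of each variable, which we read as the false one. A clause is reachable from r outside $Q_1$ exactly when it has a true literal. So a routing exists if and only if the formula is satisfiable, and Lemma 1 applies. ∎

### B. Comparing two values

We reduce from binary constraint satisfaction with m constraints over a domain of size N. This problem is W[1]-hard in m, since Clique is a special case [12]. We may assume that every variable occurs in a constraint and that every constraint allows some pair.

**Inequalities.** Introduce a new variable for each constraint, ranging over its allowed pairs. Require each of its two components to equal the corresponding original variable, and write each equality as two opposite inequalities. By repeating values, give all variables the domain $[M]=\{1,\dots,M\}$, where M = N².

We obtain an equivalent system with variables $x_1,\dots,x_\nu\in[M]$ and C = 4m inequalities of the form

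$$\varphi(x_i)\ \ge\ \psi(x_{i'}),\qquad \varphi,\psi:[M]\to[M].$$

The maps φ and ψ depend on the inequality and need not be monotone. Every variable occurs on the left of some inequality.

**Comparators.** Create *value nodes* $q^i_1,\dots,q^i_M$ for each variable $x_i$, and *gates* $g_0,\dots,g_C$. For the c-th inequality, $\varphi(x_i)\ge\psi(x_{i'})$, add a comparator consisting of:

- a rising rail $y_1\to y_2\to\dots\to y_{M+1}$;
- a falling rail $z_M\to z_{M-1}\to\dots\to z_0$;
- edges $g_{c-1}\to y_j\to z_j\to g_c$ for all j ∈ [M];
- edges $q^i_j\to y_{\varphi(j)+1}$ and $q^{i'}_j\to z_{\psi(j)-1}$ for all j ∈ [M].

The terminals are the rail ends $y_{M+1}$ and $z_0$ of all comparators. In both instances below, $(g_0,g_C)$ is one of the pairs, and no further edges touch the gates or rails.

**Example 2.** Let M = 3, and suppose that both sides of an inequality equal 2. The tree R occupies $y_3,y_4$ and $z_1,z_0$, and the path between the gates passes through $y_2,z_2$. If the left side drops to 1, then R also occupies $y_2$. The path must then use $y_1$ and $z_1$, and it collides with R.

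**Lemma 2.** *Let $x\in[M]^\nu$.*

*(a) If x satisfies the system, there are a path Q from $g_0$ to $g_C$ and, disjoint from Q, a forest rooted at the nodes $q^i_{x_i}$ that contains all terminals.*

*(b) If the tree R of a routing contains no value nodes other than the $q^i_{x_i}$, then x satisfies the system.*

*Proof.* Fix a comparator, and put $A=\varphi(x_i)$ and $B=\psi(x_{i'})$.

(a) Let Q pass through $g_{c-1},y_B,z_B,g_c$. Let the forest enter the rails at $y_{A+1}$ and $z_{B-1}$ and follow them to their ends. As A ≥ B, it avoids Q.

(b) The path from $g_0$ to $g_C$ visits every gate. In this comparator it climbs to some $y_\beta$, crosses to $z_\beta$, and leaves from some $z_\gamma$ with 1 ≤ γ ≤ β.

Since the gate is taken, R can enter the rising rail only at $y_{A+1}$. As R contains $y_{M+1}$, its nodes on this rail are exactly $y_{A+1},\dots,y_{M+1}$. Hence β ≤ A.

The path of R to $z_0$ enters the falling rail at some $z_j$ and then avoids $z_\gamma$, so j < γ ≤ A. It cannot come from $y_j$, which is not in R. So it comes from $q^{i'}_{x_{i'}}$, and j = B − 1. Thus B ≤ γ ≤ A. ∎

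It remains to force R to use only one value node per variable. For Theorem 1(b), a size bound does this.

*Proof of Theorem 1(b).* Add an edge from r to every value node, and take the single pair $(g_0,g_C)$.

If the system is satisfiable, Lemma 2(a) gives a routing in which r has ν children.

Conversely, consider a routing in which r has at most ν children. Each variable is on the left of some inequality. All gates lie on $Q_1$, so R can reach the terminal $y_{M+1}$ of that inequality only through a value node of that variable. Value nodes in R are children of r. Hence R contains exactly one value node per variable, and Lemma 2(b) gives a solution.

By Lemma 1, the system is satisfiable if and only if there is a perfect tree with fewer than (ν+2)Λ edges. The number of observed points is k = 2C + 1 = 8m + 1. ∎

### C. Selecting a value

With a second unit of delay, the late path can do the work of the size bound. It sweeps across the value nodes of a variable and may skip only one of them.

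**Selectors.** For each variable, dropping the superscript i, add nodes $p_0,\dots,p_M$ and $q_{M+1}$. For every j ∈ [M], add the edges

$$p_{j-1}\to p_j,\qquad q_j\to q_{j+1},\qquad r\to p_j,\qquad p_j\to q_j,\qquad p_{j-1}\to q_{j+1}.$$

There are now no edges from r to value nodes. Chain the selectors by identifying $q^i_{M+1}$ with $p^{i+1}_0$. The two pairs are

$$(a_1,b_1)=(p^1_0,\,q^\nu_{M+1}),\qquad (a_2,b_2)=(g_0,\,g_C).$$

Listing r, the selectors, and then the gates and comparators gives a topological order of the required form.

*Proof of Theorem 2.* Suppose that x satisfies the system. In selector i, with $j=x_i$, let $Q_1$ follow

$$p_0,\dots,p_{j-1},\ q_{j+1},\dots,q_{M+1}.$$

The path $r\to p_j\to q_j$ avoids $Q_1$, and Lemma 2(a) completes the routing.

Conversely, take any routing. No edge leads from a comparator back to a selector, so $Q_1$ traverses every selector from $p_0$ to $q_{M+1}$. In each one it passes from the p-nodes to the q-nodes exactly once, along $p_{j-1}\to q_{j+1}$ or $p_j\to q_j$ for some j ∈ [M].

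In either case, $Q_1$ contains $p_0,\dots,p_{j-1}$ and $q_{j+1},\dots,q_M$. Every edge entering the set $\{q_1,\dots,q_{j-1}\}$ starts in $\{p_0,\dots,p_{j-1}\}$. So $q_j$ is the only value node of this variable that R can contain. Lemma 2(b) now gives a solution.

Lemma 1 with ℓ = 2 finishes the reduction, again with k = 8m + 1. ∎

**Remarks.** (1) Both reductions are linear in the parameter. A $g(k)n^{o(k)}$-time algorithm for either problem would solve binary constraint satisfaction in time $g'(m)N^{o(m)}$.

(2) The second flat edge is essential to this proof. If a forward edge replaced it, the late path could leave a selector through a value node and skip the remaining selectors.

The construction also has a consequence for multicast routing.

**Corollary 1.** *Given an acyclic digraph, a root and k receivers, it is W[1]-hard in k to decide whether there are three edge-disjoint out-trees from the root that each contain all receivers.*

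*Proof.* Start from the routing instance of Theorem 2. Put $(\rho_0,\rho_1,\rho_2)=(r,a_1,a_2)$ and $(K_0,K_1,K_2)=(K,\{b_1\},\{b_2\})$. Split each node v into an edge $v^-\to v^+$. Add a root with one edge to each $\rho_j^-$. For each $v\in K_j$, add a receiver with edges from $v^+$ and from the two nodes $\rho_{j'}^+$ with $j'\ne j$.

Each of three edge-disjoint trees uses exactly one root edge. The tree through $\rho_j^-$ cannot reach $\rho_{j'}^+$, so it must reach $v^+$ for every $v\in K_j$. The split edges make the trees node-disjoint in D, so they contain a routing.

Conversely, a routing gives three such trees, since tree j reaches the receivers of the other two classes directly from $\rho_j^+$. ∎

## IV. Cascades with Bounded Delay

Bounding only one of k and Δ does not make PCT polynomial unless P = NP. For k = 1 it contains the Hamiltonian path problem, and for Δ = 1 Theorem 1 applies. Bounding both is enough, however deep the cascade is.

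**Theorem 3.** *PCT, PCT_min and PCT_w can be solved deterministically with $2^{O(k(\Delta+1))}n^{k+2}\log n$ operations, counting arithmetic on weights at unit cost.*

The tree may be large, but it splits into small blocks that can be built one after another. Put L = k(Δ+1) + Δ.

**Lemma 3.** *For every perfect tree T, the levels can be partitioned into consecutive intervals such that:*

*(a) no edge of T leads from a later interval to an earlier one;*

*(b) each interval has at most Δ + 1 levels and contains at most L nodes of T.*

*Proof.* Cut between levels j and j + 1 unless T has an edge (u, v) with d(v) ≤ j < d(u). This gives (a).

An edge prevents at most as many cuts as its delay. Every edge of T lies on the path to some $v_i$, so the edge delays of T sum to at most Δ. Hence each interval has at most Δ + 1 levels.

The path to $v_i$ has $d(v_i)+\delta_i+1$ nodes and visits every level from 0 to $d(v_i)$. So at most $\delta_i$ of its nodes lie in a level that it has already visited. It therefore has at most $\Delta+1+\delta_i$ nodes in any interval. Summing over i gives (b). ∎

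**Algorithm.** We use one token per observed point. Let $\mathcal H$ be a family of colorings V → [L] such that every set of at most L nodes is colored injectively by some member. Such a family of size $2^{O(L)}\log n$ can be built in time $2^{O(L)}n\log n$ [6, 14].

A *configuration* consists of:

- an interval I of at most Δ + 1 levels;
- a coloring $\chi\in\mathcal H$ and a set U ⊆ [L] of used colors;
- a position $(u_i,\tau_i)$ for each token i, with $d(u_i)\le\tau_i\le d(u_i)+\Delta$.

> **Input:** a graph G and a partial observation X.
> **Output:** a minimum-weight perfect tree, or ∅.
>
> 1. Build a graph on the configurations with two kinds of arcs.
>    - *Move.* Choose a nonempty set of tokens with a common position (u, τ). Choose an edge (u, v) with v ≠ s, d(v) ∈ I, χ(v) ∉ U and τ + 1 ≤ d(v) + Δ. Send these tokens to (v, τ + 1), and add χ(v) to U. The cost is w(u, v).
>    - *Shift.* Replace I by an interval that starts directly after it, choose any $\chi\in\mathcal H$, and empty U. The cost is 0.
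> 2. Call a configuration *initial* if I starts at level 0, U = ∅, and all tokens are at (s, 0). Call it *final* if each token i is at $(v_i,t_i)$.
> 3. Find a cheapest path from an initial to a final configuration. Return the edges used by its moves, or ∅ if there is no such path.

**Example 3.** In Example 1, Mary's token must enter Bill at time 1. This uses Bill's color, so Tom's token cannot enter Bill at time 2, and the algorithm returns ∅. If Mary is observed at time 3 instead, both tokens move together through Jack and Bill and then separate.

*Correctness.* Consider a path from an initial to a final configuration. A node can be entered only while I contains its level. The intervals along the path are disjoint, and within one interval each color is used at most once. So each node is entered at most once, and s is never entered.

Every move starts at s or at a node entered earlier. The moves therefore form an out-tree rooted at s. By induction, the time of each token equals the depth of its node. The tree is thus perfect, and its weight equals the cost of the path.

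Conversely, let T be an optimal perfect tree. Process the intervals of Lemma 3 in order. In each one, choose a coloring that is injective on the nodes of T in that interval. Enter these nodes, other than s, in order of depth. By Lemma 3(a), every node is entered after its parent.

To enter v, move the tokens whose observed nodes lie in the subtree of v. This set is nonempty because all leaves are observed, and its tokens are waiting at the parent of v. For any such token i, the depth of v is at most $d(v)+\delta_i$, so the move is allowed. The resulting path ends in a final configuration and costs w(T).

*Complexity.* The number of configurations is at most

$$n(\Delta+1)\cdot|\mathcal H|\cdot2^L\cdot\bigl(n(\Delta+1)\bigr)^k=2^{O(L)}n^{k+1}\log n .$$

Each has at most $2^kn+(\Delta+1)|\mathcal H|\le 2^{O(L)}n$ outgoing arcs. Moves enlarge U and shifts advance I, so the configuration graph is acyclic. A cheapest path can therefore be found in time linear in its size. This proves Theorem 3. ∎

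## V. Conclusion

The tractability of shortest-path cascades does not survive a single late timestamp. Table I summarizes the results.

| Total delay | Existence | Smallest or most likely tree |
|---|---|---|
| Δ = 0 | polynomial [1] | $3^kn^{O(1)}$, via [13] |
| Δ = 1 | NP-complete | W[1]-hard in k |
| Δ = 2 | W[1]-hard in k | W[1]-hard in k |
| any Δ | $2^{O(k(\Delta+1))}n^{k+2}\log n$ | $2^{O(k(\Delta+1))}n^{k+2}\log n$ |

*Table I. Complexity of perfect trees by total delay.*

For the two optimization problems, fixed-parameter tractability in k ends exactly at the first step of delay. For existence, polynomial time ends at the first step, and fixed-parameter tractability ends no later than the second. We have not determined whether existence is fixed-parameter tractable in k at Δ = 1.
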